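\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newcommand{\val}{\operatorname{val}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\St}{\mathsf{S}}

\title{Inapproximability of Finite State Team Games\\ with Unlimited but Noisy Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Team DFA Game when each message between the two teammates suffers independent noise. We prove that no algorithm can distinguish games that the team wins surely and in silence from games that it wins with probability at most $\eps$. This holds even if the teammates exchange arbitrarily long messages every round, each lost with an arbitrarily small fixed positive probability. For a finite memoryless channel used in both directions before each move, the winning probability is computable exactly when the zero-error capacity is positive. Hence there is no cutoff in Shannon capacity, contrary to a conjecture of Coulombe and Lynch. For arbitrarily long messages with independent random lags, we locate the cutoff for the distinguishing problem. If a lag of at least $L$ rounds has probability $2^{-\Theta(\beta^L)}$, the problem is undecidable for $1\le\beta<2$ and decidable for $\beta>2$.
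\end{abstract}

\section{Introduction}

Two teammates who cannot talk to each other can make a finite game undecidable~\cite{PR79,DH08}, and this carries over to generalized video games~\cite{CL18}. Coulombe and Lynch~\cite{CL22} asked how much of this survives communication. They considered noiseless channels with an eventually periodic schedule. The Team DFA Game is then undecidable if each teammate sends less than one bit per round on average, and decidable if each sends a bit before every move. Their reduction fills the channel with bits that the players are forced to relay, so it depends on an exact count of the bandwidth. For noisy channels they conjectured a cutoff determined by information capacity, while noting that small errors might accumulate in a long game.

Noise is the obstacle that many real teams face. Voice chat carries far more than one bit per move, but packets are dropped or arrive late. The meaningful question in this setting is the \emph{probability} of winning, since a channel that might lose every message is useless to a team that must win with certainty. One might expect that probability to be easy to approximate when both players almost always know the entire history. We show that it cannot be approximated at all.

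Our main result, Theorem~\ref{thm:main}, turns a Turing machine into a game. If the machine halts, the team has a forced win without communicating. Otherwise it wins with probability at most $\eps$, even with shared randomness and against an opponent who just flips coins. We call the task of telling these cases apart the \emph{gap problem}. The theorem puts no bound on bandwidth. It assumes that transmissions suffer independent noise, and that for some $C$ and some $\beta<2$, no single transmission conveys a bit within $L$ rounds with error below $2^{-C\beta^L}$. We also show that independence cannot be dropped and that the constant $2$ cannot be increased. Table~\ref{tab:results} lists the consequences. The positive results concern the gap problem. We compute the winning probability itself only when both directions carry an error-free bit before each move.

\begin{table}[ht]
\centering
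\begin{tabular}{|p{7.3cm}|p{7.3cm}|}
\hline
\textbf{Communication} & \textbf{Gap problem}\\
\hline
Unlimited messages, lost independently with probability $p>0$ & Undecidable (Corollary~\ref{cor:lossy})\\
\hline
One finite memoryless channel in each direction before each move & Decidable if and only if one of them has positive zero-error capacity (Theorem~\ref{thm:dmc})\\
\hline
Unlimited messages, independent lags with $\Pr[\text{lag}\ge L]=2^{-\Theta(\beta^L)}$ & Undecidable for $1\le\beta<2$, decidable for $\beta>2$ (Theorem~\ref{thm:lag})\\
\hline
Unlimited messages, with whole rounds lost independently with probability $p<1$ & Decidable (Theorem~\ref{thm:shared})\\
\hline
\end{tabular}
\caption{Summary of results. The channels are fixed and the game is the input.}
\label{tab:results}
\end{table}

Unreliable links have been studied in distributed synthesis with losses chosen by an adversary. B\'erard et al.~\cite{BBBFS} treat two processes that learn which messages were delivered. Bollig et al.~\cite{BBFGNS} remove these acknowledgments. For $\omega$-regular loss patterns that deliver at least one message per round, they show that synthesis is decidable exactly when consensus can be solved repeatedly in bounded time. Together with~\cite{CL22}, that is the closest work to ours. In those models one bad execution disqualifies a strategy. Our team may accept a small risk, and it only has to survive until it reaches its goal.

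Probabilistic undecidability is known when information stays hidden, as in partially observable Markov decision processes~\cite{CLip,MHC} and finite-state verifiers with two isolated provers~\cite{FS92}. For a single agent it disappears if the state is revealed with positive probability at each step, since the value can then be approximated~\cite{ACLS} (see also~\cite{BFGHPV}). Our result shows that revealing the state to two agents independently does not have the same effect.

Standard reductions fail over a good channel because one lie about the simulated computation is enough to win. The players can place that lie where only a very long outage would expose it. We build a computation in which a lie about tape cell $i$ gains only $O(2^{-i})$ progress toward the goal, while the opponent can inspect that cell in about $\log_2 i$ rounds. The risk of a deep lie then far exceeds its benefit.

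Several ingredients have earlier sources. Staggered start signals are due to Pnueli and Rosner~\cite{PnR90}, and Bernstein et al.~\cite{BGIZ} ask two agents for the tiles at given addresses. Condon and Lipton~\cite{CLip} repeat a computation until a tiny chance of detection becomes decisive. Asarin and Bouajjani~\cite{AB01} study Turing machines whose distant cells may be corrupted freely, whereas we charge for each fault and add up the charges. Lemma~\ref{lem:agree} is a quantitative form of the coordinated attack argument~\cite{Gray,HM90}.

\paragraph*{Paper Organization.} The rest of this section defines the game and the channels. Section~\ref{sec:tiles} constructs a tiling problem that tolerates faults. Section~\ref{sec:main} uses it to prove the main theorem. Section~\ref{sec:dec} gives the matching decidability results, Section~\ref{sec:tfg} transfers the main theorem to Team Formula Games, and Section~\ref{sec:open} lists open problems.

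\subsection{Team DFA Game}

\begin{define}[\cite{CL18,CL22}]
An instance of the \emph{Team DFA Game} is a deterministic finite automaton $D=(\{0,1\},Q,q_0,\delta,F_\exists\cup F_\forall)$, with $F_\exists$ and $F_\forall$ disjoint. The team $\{\exists_0,\exists_1\}$ plays against $\forall$, starting from $q_0$. A round has three parts.
\begin{enumerate}
\item $\forall$ chooses bits $b_0,b_1$, and $b_i$ is shown to $\exists_i$ alone.
\item Each $\exists_i$ chooses a move $m_i\in\{0,1\}$, which the teammate does not see.
\item $D$ reads $b_0b_1m_0m_1$.
\end{enumerate}
The game ends at the first round boundary at which the state is final. The team wins if that state lies in $F_\exists$. An endless play is not a win.
\end{define}

A \emph{silent win} is a pair of deterministic strategies that wins every play of this game. It is convenient to freeze the state when the game ends and let the players carry on, so that their moves are defined in every round.

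\subsection{Communication Model}

As in~\cite{CL22}, a round contains two exchanges. The \emph{mid-round} exchange falls between parts 1 and 2, and the \emph{end-of-round} exchange follows part 3. The next definition covers corruption, loss and delay.

\begin{define}
A \emph{channel} has a countable set of messages. It assigns to each message a distribution on \emph{signals}, which are sequences $(y_0,y_1,\ldots)$ over a countable alphabet. A \emph{link} consists of four channels, one for each direction of each exchange.

In an exchange the teammates choose their messages simultaneously. For each of the two \emph{transmissions}, a signal is drawn using fresh independent randomness. Its symbol $y_j$ is shown to the receiver at the corresponding exchange $j$ rounds later. The sender is not shown the signal.
\end{define}

The teammates remember everything they see, may use their messages to acknowledge earlier ones, and may use private and shared randomness. The opponent sees all play so far and may also randomize. For a fixed link, the \emph{value} is
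\[
\val(D)=\sup_{\text{team}}\ \inf_{\forall}\ \Pr[\text{the team wins}].
\]

\begin{define}
Fix a link and $\eps\in(0,1)$. In the \emph{gap problem} we are given $D$, promised that either the team has a silent win or $\val(D)\le\eps$, and asked which holds.
\end{define}

All our results about the gap problem hold for every $\eps\in(0,1)$. If it is undecidable for every $\eps$, then no algorithm approximates the value within any fixed additive error below $1/2$.

\begin{define}
For a message $x$, let $P^L_x$ be the distribution of the first $L$ symbols of its signal. The \emph{overlap} of a link is
\[
\lambda(L)=\inf\ \sum_y\min\{P^L_x(y),P^L_{x'}(y)\},
\]
where the infimum ranges over the four channels and all pairs of messages $x,x'$ of the same channel. For $\beta\ge1$, the link is \emph{$\beta$-noisy} if there is a $C>0$ such that $\lambda(L)\ge2^{-C\beta^L}$ for all $L\ge1$.
\end{define}

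Any two messages of a channel therefore have a coupling under which their first $L$ symbols agree with probability at least $\lambda(L)$. We will use the following channels.
\begin{itemize}
\item A \emph{silent} channel has one message, and overlap $1$.
\item A \emph{finite memoryless} channel has finitely many messages and symbols, and all symbols after $y_0$ are blank. Its zero-error capacity is positive exactly when some two messages have no possible output in common~\cite{Sha56}. Otherwise its overlap is a positive constant.
\item A \emph{lag} channel accepts any binary string and draws a lag $\Delta\in\mathbb N\cup\{\infty\}$ from a fixed distribution. The symbol $y_\Delta$ is the whole message and all other symbols are blank. Its overlap is $\Pr[\Delta\ge L]$.
\item A \emph{lossy} channel is a lag channel with $\Delta=\infty$ with probability $p$, and $\Delta=0$ otherwise.
\end{itemize}

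\section{Undecidability of Tilings with Faults}
\label{sec:tiles}

This section isolates the part of the reduction that does not involve communication. Let $M$ be a deterministic Turing machine with tape cells $1,2,\ldots$, started at cell $1$ of a blank tape. A left move from cell $1$ leaves the head in place. We assume $M$ has a single halting state, different from its start state, and we name it $\mathsf{carry}$.

We define a machine $M^*$ that runs $M$ repeatedly and counts the completed runs. The counter is as long as the tape in use, with its \emph{most} significant digit at the left end.

A configuration of $M^*$ has $n\ge1$ cells, a head on one of them, and a state. Cell $j$ holds a tape symbol of $M$ and a digit $d_j\in\{0,1\}$. The state is either a state of $M$ or a new state $\mathsf{erase}$. The \emph{initial} configuration has one blank cell with digit $0$ and is in the start state. The successor $\nxt(c)$ of a configuration $c$ is defined as follows.
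\begin{enumerate}
\item In a non-halting state of $M$, move as $M$ does and leave the digits alone. A right move from cell $n$ appends a blank cell with digit $0$.
\item In state $\mathsf{carry}$ to the left of cell $n$, move right.
\item In state $\mathsf{carry}$ on cell $n$:
\begin{enumerate}
\item if $d_n=0$, set $d_n=1$ and enter $\mathsf{erase}$;
\item if $d_n=1$ and $n>1$, delete cell $n$ and move to cell $n-1$;
\item if $d_n=1$ and $n=1$, call $c$ an \emph{overflow} and return to the initial configuration.
\end{enumerate}
\item In state $\mathsf{erase}$, blank the current tape symbol. Then enter the start state if the head is on cell $1$, and move left otherwise.
\end{enumerate}
Write $v(c)=\sum_{j=1}^n d_j2^{-j}$ for the value of the counter.

We encode $c$ as an infinite word $c(0)c(1)\cdots$. Here $c(0)={\vdash}$, and $c(j)=\square$ for $j>n$. For $1\le j\le n$, the symbol $c(j)$ lists the tape symbol, the digit, whether the cell is last, and a tag. The tag is $\mathsf L$ to the left of the head, the state at the head, and $\mathsf R$ to its right. An $\mathsf L$-cell is never marked last.

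\begin{lemma}
\label{lem:potential}
If $M$ does not halt, there is a function $\Phi$ from configurations to $[0,1]$ with these properties.
\begin{enumerate}
\item[(i)] If $c$ is an overflow, then $\Phi(c)=1$ and $\Phi(\nxt(c))=0$.
\item[(ii)] Otherwise, $\Phi(\nxt(c))\le\Phi(c)$.
\item[(iii)] If $j\ge1$ and $c(i)=c'(i)$ for all $i<j$, then $|\Phi(c)-\Phi(c')|\le2^{1-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $c$ \emph{clean} in either of two cases. The first is that its state, head position and tape symbols, padded with blanks, occur in the run of $M$. The second is that its state is $\mathsf{erase}$ and all tape symbols to the right of the head are blank. Put
\[
\Phi(c)=\begin{cases}v(c)&\text{if $c$ is clean,}\\ v(c)+2^{-n}&\text{otherwise.}\end{cases}
\]
Since $M$ does not halt, no configuration in state $\mathsf{carry}$ is clean. The initial configuration is clean, and (i) follows.

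The successor of a clean configuration is clean and has the same counter value. Suppose $c$ is neither clean nor an overflow. Rule 3(a) produces a clean configuration with counter value $v(c)+2^{-n}$. No other rule increases $v+2^{-n}$, because appending a $0$ lowers it and deleting a final $1$ preserves it. This proves (ii).

For (iii), if a cell before position $j$ is marked last then $c=c'$. Otherwise both configurations have at least $j$ cells and share the digits $d_1,\ldots,d_{j-1}$. Both potentials then lie in $[a,a+2^{1-j}]$, where $a=\sum_{i<j}d_i2^{-i}$.
\end{proof}

A nonempty finite word is a prefix of an encoding exactly when it starts with $\vdash$ and obeys three adjacency rules:
\begin{itemize}
\item $\vdash$ and $\mathsf L$-cells are followed by an $\mathsf L$-cell or a head cell;
\item head cells and $\mathsf R$-cells not marked last are followed by an $\mathsf R$-cell;
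\item cells marked last and $\square$ are followed by $\square$.
\end{itemize}
A \emph{tile} is a triple of symbols obeying these rules, and $\mathcal T$ is the finite set of tiles. The tile of $c$ at position $i\ge1$ is $(c(i-1),c(i),c(i+1))$. The moves of $M^*$ are local, so there is a function $f$ that maps this tile to $\nxt(c)(i)$. Both $\mathcal T$ and $f$ are computable from $M$.

A tile $w'$ \emph{fits to the right of} $w$ if the last two symbols of $w$ are the first two of $w'$. It \emph{fits above} $w$ if its middle symbol is $f(w)$. A \emph{boundary tile} is one that starts with $\vdash$. An \emph{overflow tile} is the tile of an overflow at position $1$.

\begin{define}
An \emph{array} assigns a tile $w_t(i)$ to every row $t\ge1$ and position $i\ge1$. The pair $(t,i)$ is a \emph{fault}, of \emph{weight} $2^{-i}$, if any of the following holds:
\begin{itemize}
\item $w_t(i+1)$ does not fit to the right of $w_t(i)$;
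\item $w_{t+1}(i)$ does not fit above $w_t(i)$;
\item $i=1$ and $w_t(1)$ is not a boundary tile.
\end{itemize}
Row $t$ is an \emph{overflow row} if $w_t(1)$ is an overflow tile.
\end{define}

\begin{lemma}
\label{lem:tiling}
If $M$ halts, some array has no faults and infinitely many overflow rows. If $M$ does not halt, then for every array and every $T$, the first $T$ rows include at most $1+6U$ overflow rows, where $U$ is the total weight of the faults $(t,i)$ with $t\le T$.
\end{lemma}

\begin{proof}
Suppose $M$ halts and visits $s$ cells. Run $M^*$ from its initial configuration. It never has more than $s$ cells. Each simulation of $M$ starts on a blank tape and is followed by either an overflow or a net increase of $v$. Since $v$ is a multiple of $2^{-s}$ below $1$, an overflow must occur, and then the run repeats. The tiles of this run form the required array.

Suppose $M$ does not halt, and fix an integer $J\ge2$. Let $j_t$ be the least position of a fault in row $t$, or $J$ if there is none below $J$. By the adjacency rules, some configuration $c_t$ has the tile $w_t(i)$ at every position $i<j_t$. For $1\le i<\min\{j_t,j_{t+1}\}$ we have
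\[
\nxt(c_t)(i)=f(w_t(i))=c_{t+1}(i).
\]
Let $o_t$ be $1$ if $c_t$ is an overflow and $0$ otherwise. Lemma~\ref{lem:potential} gives
\[
\Phi(c_{t+1})\le\Phi(c_t)-o_t+2^{1-j_t}+2^{1-j_{t+1}}.
\]
Put $S=\sum_{t\le T}2^{-j_t}$. Summing over $t<T$, and using $\Phi(c_1)\le1$ and $\Phi(c_T)\ge o_T$, we get $\sum_{t\le T}o_t\le1+4S$.

An overflow row has $o_t=1$ or $j_t=1$, and at most $2S$ of the first $T$ rows have $j_t=1$. So there are at most $1+6S$ overflow rows among them. Finally $S\le U+T2^{-J}$, and we let $J\to\infty$.
\end{proof}

\section{Undecidability of Noisy Communication Games}
\label{sec:main}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Fix a $\beta$-noisy link with $1\le\beta<2$, and fix $\eps\in(0,1)$. From a Turing machine $M$ one can compute a DFA $D$ such that:
\begin{enumerate}
\item if $M$ halts, the team has a silent win on $D$;
\item if $M$ does not halt, every team strategy wins with probability at most $\eps$ when $\forall$ plays independent uniform bits.
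\end{enumerate}
In particular, the gap problem is undecidable over this link.
\end{theorem}

A link of lossy channels has constant overlap $p$, so it is $1$-noisy whenever $p>0$.

\begin{corollary}
\label{cor:lossy}
Suppose the teammates exchange arbitrarily long messages, each lost independently with a fixed probability $p>0$. Then the gap problem is undecidable, and no algorithm approximates the value within any fixed additive error below $1/2$.
\end{corollary}

\subsection{Properties of Noisy Links}

By increasing the constants, we may take $\beta<2$ rational and $C$ an integer. Define
\[
\gamma_L=2^{-4CL\beta^L}\le\lambda(L)^{4L},\qquad H_L=(3/\gamma_L)^{4L}.
\]

Fix deterministic strategies for the teammates. A \emph{history} of some initial rounds consists of the bits of $\forall$ and the entire signals of all transmissions in those rounds, including symbols not yet delivered. Fix a history $h$. For $x,y\in\{0,1\}^L$, the \emph{experiment} $(x,y)$ continues from $h$ for $L$ rounds, with $\forall$ giving the bits $x$ to $\exists_0$ and the bits $y$ to $\exists_1$.

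An experiment has $4L$ transmissions. We list them chronologically, with a fixed order inside each exchange. Only the first $L$ symbols of each new signal can arrive during the experiment, so we truncate these signals to length $L$. Each message is determined by the earlier signals in the list.

A player's \emph{record} consists of that player's $L$ bits and the truncated signals addressed to that player. Given $h$, the record determines all of the player's moves in the experiment.

\begin{lemma}
\label{lem:splice}
The experiments $(x,y)$, $(x,y')$ and $(x',y')$ can be coupled so that, with probability at least $\gamma_L$, $\exists_0$ has the same record in the first two and $\exists_1$ has the same record in the last two.
\end{lemma}

\begin{proof}
Generate the three experiments together, one transmission at a time. For a transmission to $\exists_0$, couple its signals in the first two experiments so that they agree with probability at least $\lambda(L)$, and draw the third independently. This is possible whichever messages were sent. For a transmission to $\exists_1$, couple the last two instead. Each experiment has its correct distribution, and all $4L$ couplings succeed with probability at least $\lambda(L)^{4L}$.
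\end{proof}

The next lemma says that if the players almost never disagree, then what they agree on is almost independent of the noise.

\begin{lemma}
\label{lem:agree}
In an experiment of $L$ rounds, let $A$ and $B$ be functions of the records of $\exists_0$ and $\exists_1$ respectively, with values in a finite set. Then some value $w$ satisfies
\[
\Pr[(A,B)\ne(w,w)]\le H_L\Pr[A\ne B].
\]
\end{lemma}

\begin{proof}
For an initial segment $\pi$ of the list of signals, put
\[
g(\pi)=\Pr[A\ne B\mid\pi],\qquad u(\pi)=\min_w\Pr[(A,B)\ne(w,w)\mid\pi],
\]
and let $w(\pi)$ attain the minimum. We show by induction that $u(\pi)\le(3/\gamma_L)^jg(\pi)$ when $j$ signals remain. For $j=0$ the two sides are equal.

For $j>0$, let $Y$ and $Y'$ be independent samples of the next signal. That signal is not part of its sender's record. Couple the continuations of $\pi Y$ and $\pi Y'$ as in Lemma~\ref{lem:splice}, matching every later signal addressed to this sender. With probability at least $\gamma_L$ the sender has the same record in both continuations, and hence the same value. Therefore
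\[
w(\pi Y)\ne w(\pi Y')\quad\Longrightarrow\quad u(\pi Y)+u(\pi Y')\ge\gamma_L.
\]
By Markov's inequality, $\Pr[w(\pi Y)\ne w(\pi Y')]\le2\,\Ex[u(\pi Y)]/\gamma_L$. Using $w(\pi Y')$ as a random candidate in the definition of $u(\pi)$ gives
\[
u(\pi)\le\Ex[u(\pi Y)]+\Pr[w(\pi Y)\ne w(\pi Y')]\le\frac3{\gamma_L}\,\Ex[u(\pi Y)].
\]
The induction hypothesis and the identity $\Ex[g(\pi Y)]=g(\pi)$ complete the step. The lemma is the case $j=4L$.
\end{proof}

\subsection{Construction}

The automaton $D$ lets the opponent inspect an array that the teammates hold implicitly. Meanwhile $\exists_0$ announces overflow rows, and the team wins after $K$ announcements. We choose $K$ at the end of the proof, and none of the estimates before then depend on it.

Choose an integer $k\ge2$ such that $2^{k-1}\ge|\mathcal T|$ and $\beta^k<R$, where $R=2^k-1$. This is possible because $\beta<2$. Group the rounds into \emph{steps} of $k$ rounds, numbered from $1$.

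The $k$ bits a player receives in a step form a \emph{letter}. One letter is the start signal $\St$, and the others are the base-$R$ digits $0,\ldots,R-1$. The player's first $k-1$ moves in the step name a tile through a fixed surjection onto $\mathcal T$. This tile is the player's \emph{answer}. If the last move of $\exists_0$ in the step is $1$, we say that $\exists_0$ makes a \emph{claim}.

Suppose a player's most recent start signal before step $t$ came in step $s$, and the digits $u_0,u_1,\ldots$ came in steps $s+1,\ldots,t-1$. The player's \emph{query} in step $t$ is
\[
\Bigl(s,\ 1+\sum\nolimits_j u_jR^j\Bigr).
\]
A player with no earlier start signal has no query. Thus the time of the start signal selects a row, and the digits select a position, least significant digit first.

At the end of step $t$, with answers $a_0$ and $a_1$, the automaton makes three checks.
\begin{enumerate}
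\item[(C1)] A player who has the same query as in step $t-1$ gives the same answer.
\item[(C2)] Suppose $\exists_0$ has query $(s,i)$. If $\exists_1$ has query $(s,i)$, then $a_1=a_0$. If $\exists_1$ has query $(s,i+1)$, then $a_1$ fits to the right of $a_0$. If $\exists_1$ has query $(s+1,i)$, then $a_1$ fits above $a_0$.
\item[(C3)] If $\exists_0$ received $\St$ in step $t-1$, then $a_0$ is a boundary tile. If in addition $\exists_0$ made a claim in step $t-2$, then $a_0$ is an overflow tile.
\end{enumerate}
If a check fails, $D$ enters $F_\forall$. Otherwise, if this step contains the $K$th claim, $D$ enters $F_\exists$.

These checks need only finite memory. A query is unchanged exactly when the latest letter was the digit $0$, so (C1) and (C3) need only the last few steps and a flag for each player who has started. For (C2), the automaton records whether the latest start signals were simultaneous, or that of $\exists_1$ came one step later, or neither. In the first case the two positions arrive digit by digit together, and it tests equality and succession using a carry bit. In the second case it delays the digits of $\exists_0$ by one step. The positions are then equal exactly when all compared digits match and the waiting digit is $0$. So $D$ is a DFA, computable from $M$, $k$ and $K$.

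\subsection{The Risk of a Fault}

Fix deterministic team strategies, and let $\forall$ play independent uniform bits. Let $h_t$ be the history of steps $1,\ldots,t-1$. Let $\tau$ be the step in which the game ends, whoever wins, with $\tau=\infty$ if it never ends. The event $t\le\tau$ is determined by $h_t$.

We extract a random array from the play by asking what $\exists_0$ would most likely answer. The \emph{script} $\xi_i$ consists of $\St$, then the base-$R$ digits of $i-1$ with the least significant first, then zeros forever. Let $r_i$ be the number of digits of $i-1$, with $r_1=0$. A player who is fed $\xi_i$ from step $t$ has query $(t,i)$ in every step from $t+r_i+1$ on. We call the answer in step $t+r_i+1$ the player's \emph{reply} to the script.

Define $w_t(i)$ to be the most likely reply of $\exists_0$ when both players are fed $\xi_i$ after $h_t$. Ties are broken by a fixed order on $\mathcal T$. Row $t$ is thus a function of $h_t$, and it is defined whether or not any of these scripts is actually played.

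Set
\[
\ell_i=r_{i+1}+3,\qquad L_i=k\ell_i,\qquad\Lambda_i=4^{L_i}\cdot\frac{3H_{L_i}}{\gamma_{L_i}}.
\]

\begin{lemma}
\label{lem:risk}
For all $t,i\ge1$,
\[
\Pr[(t,i)\text{ is a fault}\mid h_t]\le\Lambda_i\Pr[\tau<t+\ell_i\mid h_t].
\]
\end{lemma}

\begin{proof}
Fix $h_t$ and write $\ell=\ell_i$, $L=L_i$, $\gamma=\gamma_L$ and $H=H_L$. Consider the $4^L$ experiments of $L$ rounds from $h_t$, which cover steps $t,\ldots,t+\ell-1$. Let $\eta$ be the largest probability of $\tau<t+\ell$ in any of them. The opponent picks one of these experiments uniformly, so
\[
\Lambda_i\Pr[\tau<t+\ell\mid h_t]\ge3H\eta/\gamma.
\]
If $3H\eta\ge\gamma$ there is nothing to prove. Assume $3H\eta<\gamma$. It suffices to bound the probability of a fault by $2H\eta$.

\emph{Identical scripts have nearly constant replies.} For a pair of letters $z=(z_0,z_1)$, consider the experiments
\[
E=(\xi_i,\xi_i),\qquad E^+=(\xi_{i+1},\xi_{i+1}),\qquad E_z=(z_0\xi_i,\,z_1\xi_i),
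\]
each cut off after $\ell$ letters. In each of them both players reply in the same step, no later than $t+\ell-1$. Different replies violate (C2), so they have probability at most $\eta$. By Lemma~\ref{lem:agree}, each experiment has a tile that equals both replies except with probability at most $H\eta<1/3$. For $E$ and $E^+$ these tiles must be $w_t(i)$ and $w_t(i+1)$. Write $\widehat w_z$ for the tile of $E_z$.

\emph{These tiles fit together.} Apply Lemma~\ref{lem:splice} to $E$, $(\xi_i,\xi_{i+1})$ and $E^+$. With probability at least $\gamma-2H\eta-\eta>0$, three things happen in the middle experiment: $\exists_0$ replies $w_t(i)$, $\exists_1$ replies $w_t(i+1)$, and the game is still running after step $t+\ell-1$. Take such an outcome. By (C1), these replies are also the answers in step $t+\ell-1$. The queries in that step are $(t,i)$ and $(t,i+1)$, so (C2) shows that $w_t(i+1)$ fits to the right of $w_t(i)$. If $i=1$, then (C3) in step $t+1$ of the same outcome shows that $w_t(1)$ is a boundary tile.

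Now apply the same argument to $E$, $(\xi_i,z_1\xi_i)$ and $E_z$. The final queries in the middle experiment are $(t,i)$ and $(t+1,i)$. Hence $\widehat w_z$ fits above $w_t(i)$, for every $z$.

\emph{The next row rarely departs from them.} Let $z$ be the letters actually played in step $t$. We have shown that $(t,i)$ can be a fault only if $w_{t+1}(i)\ne\widehat w_z$. Given $z$, the history $h_{t+1}$ is distributed as it is after the first step of $E_z$. If $w_{t+1}(i)\ne\widehat w_z$, then given $h_{t+1}$, the reply of $\exists_0$ in $E_z$ equals $\widehat w_z$ with probability at most $1/2$, because another tile is at least as likely. Overall that reply differs from $\widehat w_z$ with probability at most $H\eta$. Therefore
\[
\Pr[w_{t+1}(i)\ne\widehat w_z\mid h_t,z]\le2H\eta,
\]
and averaging over $z$ finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:sum}
Let $U$ be the total weight of the faults $(t,i)$ with $t\le\tau$. From $k$, $C$ and $\beta$ alone one can compute an integer $Z$ such that $\Ex[U]\le Z$.
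\end{lemma}

\begin{proof}
Since $h_t$ determines whether $t\le\tau$, Lemma~\ref{lem:risk} gives
\[
\Ex[U]\le\sum_{i\ge1}2^{-i}\Lambda_i\sum_{t\ge1}\Pr[t\le\tau<t+\ell_i]\le\sum_{i\ge1}2^{-i}\ell_i\Lambda_i.
\]
The last inequality holds because each value of $\tau$ lies in at most $\ell_i$ of these windows.

We have $L_i\le k(\log_Ri+4)$. Hence $\beta^{L_i}\le\beta^{4k}i^\theta$, where $\theta=\log_R(\beta^k)<1$. It follows that
\[
\log_2\Lambda_i=2L_i+(4L_i+1)\bigl(\log_23+4CL_i\beta^{L_i}\bigr)=O\bigl(i^\theta\log^2(i+1)\bigr),
\]
with a constant computable from $k$, $C$ and $\beta$. So $\ell_i\Lambda_i\le2^{i/2}$ beyond a computable index, and the series has a computable upper bound.
\end{proof}

\subsection{Proof of Undecidability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eps$ is rational. Compute $k$, then $Z$, and build $D$ with an integer
\[
K\ge2+\frac{2^{5k+1}+6Z}{\eps}.
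\]

Suppose $M$ halts, and take the array without faults from Lemma~\ref{lem:tiling}. Each player knows the current query when a step begins, and answers with the tile at that row and position. A player with no query answers arbitrarily. Player $\exists_0$ makes a claim in step $t$ exactly when row $t+1$ is an overflow row. Every check passes on every play, and the $K$th claim is eventually made. This is a silent win.

Suppose $M$ does not halt, and let $\forall$ play independent uniform bits. By conditioning on the team's randomness, we may assume its strategies are deterministic. Consider the random array $w_t(i)$ defined above.

Call a claim in step $t-1$ \emph{false} if row $t$ is not an overflow row. Whether such a claim was made is determined by $h_t$. Suppose one was. With probability $2^{-4k}$, both players receive $\St$ in step $t$ and $0$ in step $t+1$. In that case $\exists_0$ replies $w_t(1)$ with probability at least $1/|\mathcal T|\ge2^{-k}$, which violates (C3). Thus $\Pr[\tau<t+2\mid h_t]\ge2^{-5k}$. The number $V$ of false claims made before step $\tau$ therefore satisfies
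\[
\Ex[V]\le2^{5k}\sum_{t\ge1}\Pr[t\le\tau<t+2]\le2^{5k+1}.
\]

If the team wins, then $\tau$ is finite and $K-1$ claims were made before step $\tau$. Those that are not false correspond to distinct overflow rows among the first $\tau$ rows. Lemma~\ref{lem:tiling} gives $K-1\le V+1+6U$. By Lemma~\ref{lem:sum} and Markov's inequality,
\[
\Pr[\text{the team wins}]\le\frac{\Ex[V+6U]}{K-2}\le\eps.\qedhere
\]
\end{proof}

\section{Decidability}
\label{sec:dec}

We now show where Theorem~\ref{thm:main} stops. For finite memoryless channels used before each move, it covers every undecidable case of the gap problem.

\begin{theorem}
\label{thm:dmc}
Suppose the mid-round exchange uses finite memoryless channels $W_0$ and $W_1$, one in each direction, and the end-of-round exchange is silent.
\begin{enumerate}
\item The gap problem is decidable if and only if at least one of $W_0,W_1$ has positive zero-error capacity.
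\item If both have positive zero-error capacity, then $\val(D)$ is $0$ or $1$ and can be computed in polynomial time.
\end{enumerate}
In particular, when $W_0=W_1$, the value is computable if and only if the zero-error capacity is positive.
\end{theorem}

\begin{proof}
If both zero-error capacities vanish, the link is $1$-noisy and Theorem~\ref{thm:main} applies.

Otherwise one player can send an error-free bit before every move. The existence of a forced win is decidable in the game with one noiseless mid-round bit per round in one direction and no other communication~\cite[Section~4]{CL22}, an instance of the hierarchical games of~\cite{PR79}. A silent win is a forced win in that game. A forced win in that game gives $\val(D)=1$ over our link. So the same algorithm solves the gap problem.

If both players can send an error-free bit, they exchange $b_0$ and $b_1$ and can track the state. Let $G$ be the least set that contains $F_\exists$ and every non-final state $q$ such that, for all $b_0,b_1$, some $m_0,m_1$ give $\delta(q,b_0b_1m_0m_1)\in G$. This set is computable in polynomial time. If $q_0\in G$ the team wins surely. Otherwise $\forall$ can keep the state outside $G$ against all moves.
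\end{proof}

For example, take $n$ parallel binary symmetric channels with a fixed crossover probability in $(0,1/2)$. Their Shannon capacity grows linearly with $n$, yet for every $n$ the value cannot be approximated. A single noiseless bit has capacity $1$, and the value is then computable in polynomial time.

Next we show that the constant $2$ in Theorem~\ref{thm:main} cannot be increased.

\begin{theorem}
\label{thm:lag}
Suppose all four channels are lag channels with the same distribution of $\Delta$.
\begin{enumerate}
\item If there are $C>0$ and $1\le\beta<2$ with $\Pr[\Delta\ge L]\ge2^{-C\beta^L}$ for all $L\ge1$, the gap problem is undecidable.
\item If $\Pr[\Delta\ge L]\le2^{-3\cdot2^L}$ for all sufficiently large $L$, the gap problem is decidable.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{thm:main}. For the second, let $L\ge2$, $d=L-1$ and $N=|Q|\,2^{2^{L+1}}$. In the \emph{delayed game}, a player moving in round $t$ is also shown the teammate's bits from all rounds up to $t-d$. We claim that a silent win yields a forced win within $N$ rounds of the delayed game.

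Let $\sigma$ be a silent win. The \emph{type} of a finite sequence $z$ of bit pairs consists of the state that $\sigma$ reaches on $z$, together with each player's move after each continuation by $1,\ldots,d$ further bits of their own. Each player has $2^L-2$ such continuations, so there are fewer than $N$ types. By K\H{o}nig's lemma, only finitely many sequences lead to a non-final state. Choose a representative of each type that occurs, taking a longest one when its state is non-final.

Let $b^t$ be the bit pair played in round $t$. Let $z_0$ be empty, and let $z_t$ be the representative of the type of $z_{t-1}b^t$. In round $t$ both players know $z_j$ for $j=\max\{0,t-d\}$. Each plays the move that $\sigma$ prescribes after $z_jb^{j+1}\cdots b^t$. Beyond $z_j$, this requires only the player's own bits.

If $j<t-1$, replacing the prefix $z_jb^{j+1}$ by $z_{j+1}$ does not change this move, because the two have the same type. Repeating the replacement shows that the players make the moves that $\sigma$ prescribes after $z_{t-1}b^t$. By induction, the state after round $t$ is the state that $\sigma$ reaches on $z_t$. In particular it never lies in $F_\forall$. While it is non-final, the lengths of $z_1,z_2,\ldots$ strictly increase, so these representatives have distinct types. The team therefore wins within $N$ rounds, which proves the claim.

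Given $D$, choose $L$ large enough that the tail bound applies and $2|Q|\,2^{-2^L}<1-\eps$. Decide by exhaustive search whether the delayed game has a forced win within $N$ rounds. If it does not, there is no silent win. If it does, the teammates can follow that strategy over the link, sending their current bit at each mid-round exchange. They win unless one of the first $2N$ such messages has lag at least $L$. This has probability at most $2N\cdot2^{-3\cdot2^L}<1-\eps$, so $\val(D)>\eps$.
\end{proof}

Finally, independence between the two directions is essential. In the \emph{shared outage} model, messages are arbitrary strings and each round fails independently with a fixed probability $p<1$. All messages of a failed round are lost, and all messages of a successful round arrive at once. A sender can now tell whether a message arrived, so Lemma~\ref{lem:agree} no longer applies.

\begin{theorem}
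\label{thm:shared}
In the shared outage model, the gap problem is decidable for every $p<1$.
\end{theorem}

\begin{proof}
Let every message list the sender's bits and moves so far. After a successful round both players know the state, and both know that the round succeeded.

Define the \emph{rank} of a state as the least number of rounds within which silent strategies can force a win from it, or $\infty$ if they cannot. Suppose the team has a silent win. Let it follow a fastest one, and after each successful round restart with a fixed fastest silent win from the current state. Every state reached has finite rank. Until the team has won, the round after a restart strictly lowers the rank. So the team has won by the end of any $|Q|$ consecutive successful rounds.

Given $D$, compute an $N$ such that the first $N$ rounds contain such a run with probability greater than $\eps$. There are finitely many deterministic $N$-round strategies using these messages. Search them for one that wins on all bit sequences and all failure patterns containing such a run. If one exists, then $\val(D)>\eps$. If none exists, there is no silent win.
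\end{proof}

Thus the gap problem is decidable when $99\%$ of rounds fail in both directions together, and undecidable when one message in a billion is lost independently.

\section{Team Formula Games with Noisy Communication}
\label{sec:tfg}

A \emph{Team Formula Game}~\cite{DH08} has sets of Boolean variables $X,X',Y_0,Y_1$ with initial values, and two distinguished variables $h_0,h_1\in X$. It also has formulas $F(X,X',Y_0,Y_1)$, $F'(X,X')$ and $G(X)$, where $F$ implies $\lnot F'$. In each round Black assigns $X$, losing if $F$ is false and winning if $F\land G$ is true. Black then assigns $X'$, losing if $F'$ is false. Finally White player $i$, who sees only $h_i$ and $Y_i$, assigns $Y_i$. Following~\cite{CL22}, the White players exchange messages just before and just after their moves.

\begin{theorem}
Over every $\beta$-noisy link with $1\le\beta<2$, the gap problem for Team Formula Games is undecidable.
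\end{theorem}

\begin{proof}
We apply the simulation of~\cite{DH08,CL22} to the DFA of Theorem~\ref{thm:main}. Let $X$ encode a state $q$, the bits $h_0,h_1$ and a parity bit. Let $X'$ be a primed copy of $X$, and let $Y_i=\{m_i\}$. Initially $q'$ is a dummy state from which every round leads to $q_0$.

Formula $F$ says that $q$ is reached from $q'$ on $h_0'h_1'm_0m_1$, that $q\notin F_\exists$, and that the parity bits differ. Formula $G$ says that $q\in F_\forall$, and $F'$ says that $X'=X$. Black's only choices that do not lose at once are the values of $h_0$ and $h_1$. The game therefore follows the Team DFA Game round by round, with the same observations and exchanges, and both conclusions of Theorem~\ref{thm:main} carry over.
\end{proof}

\section{Open Problems}
\label{sec:open}

Theorems~\ref{thm:lag} and~\ref{thm:shared} decide the gap problem but do not approximate the value. Is the value computable under shared outages? How quickly must the lag tail decay for it to be computable? For the gap problem itself, tails near the cutoff, such as $2^{-2^L/L}$, remain unclassified.

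Our automaton counts to a number $K$ that depends on the noise per round. In a reduction to a video game such as those of~\cite{CL18}, a larger automaton may take longer to simulate each round, which gives the players more time to retransmit. Can this dependence be controlled well enough to prove inapproximability for such a game with lossy voice chat?

Finally, independent losses and shared outages are two extremes among channels whose outputs at the two ends may be correlated. A classification of all such channels would be a probabilistic counterpart to the consensus criterion of Bollig et al.~\cite{BBFGNS}.

\begin{thebibliography}{99}

\bibitem{ACLS} A.~Asadi, K.~Chatterjee, D.~Lurie and R.~Saona. Revealing POMDPs: Qualitative and quantitative analysis for parity objectives. arXiv:2511.13134, 2025.

\bibitem{AB01} E.~Asarin and A.~Bouajjani. Perturbed Turing machines and hybrid systems. In \emph{LICS}, 2001.

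\bibitem{BFGHPV} M.~Belly, N.~Fijalkow, H.~Gimbert, F.~Horn, G.~A. P\'erez and P.~Vandenhove. Revelations: A decidable class of POMDPs with omega-regular objectives. arXiv:2412.12063, 2024.

\bibitem{BBBFS} B.~B\'erard, B.~Bollig, P.~Bouyer, M.~F\"ugger and N.~Sznajder. Synthesis in presence of dynamic links. arXiv:2002.07545, 2020.

\bibitem{BGIZ} D.~S. Bernstein, R.~Givan, N.~Immerman and S.~Zilberstein. The complexity of decentralized control of Markov decision processes. \emph{Mathematics of Operations Research} 27(4), 2002.

\bibitem{BBFGNS} B.~Bollig, P.~Bouyer-Decitre, M.~F\"ugger, D.~Ghosh, T.~Nowak and N.~Sznajder. Distributed LTL synthesis under arbitrary message adversaries. arXiv:2611.04561, 2026.

\bibitem{CLip} A.~Condon and R.~J. Lipton. On the complexity of space bounded interactive proofs. In \emph{FOCS}, 1989.

\bibitem{CL18} M.~Coulombe and J.~Lynch. Cooperating in video games? Impossible! Undecidability of team multiplayer games. In \emph{FUN}, 2018.

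\bibitem{CL22} M.~Coulombe and J.~Lynch. Characterizing the decidability of finite state automata team games with communication. In \emph{GandALF}, 2022. arXiv:2209.10324.

\bibitem{DH08} E.~D. Demaine and R.~A. Hearn. Constraint logic: A uniform framework for modeling computation as games. In \emph{CCC}, 2008.

\bibitem{FS92} U.~Feige and A.~Shamir. Multi-oracle interactive protocols with constant space verifiers. \emph{Journal of Computer and System Sciences} 44(2), 1992.

\bibitem{Gray} J.~Gray. Notes on data base operating systems. In \emph{Operating Systems: An Advanced Course}, LNCS 60, 1978.

\bibitem{HM90} J.~Y. Halpern and Y.~Moses. Knowledge and common knowledge in a distributed environment. \emph{Journal of the ACM} 37(3), 1990.

\bibitem{MHC} O.~Madani, S.~Hanks and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence} 147, 2003.

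\bibitem{PR79} G.~L. Peterson and J.~H. Reif. Multiple-person alternation. In \emph{FOCS}, 1979.

\bibitem{PnR90} A.~Pnueli and R.~Rosner. Distributed reactive systems are hard to synthesize. In \emph{FOCS}, 1990.

\bibitem{Sha56} C.~E. Shannon. The zero error capacity of a noisy channel. \emph{IRE Transactions on Information Theory} 2(3), 1956.

\end{thebibliography}

\end{document}
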